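\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,bm,natbib}
\usepackage[margin=1.15in]{geometry}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\bep}{\bm{\epsilon}}
\newcommand{\bbe}{\bm{\beta}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bX}{\bm{X}}
\newcommand{\one}{\bm{1}_n}
\newcommand{\BF}{\mathrm{BF}}
\newcommand{\mcM}{\mathcal{M}}
\newcommand{\RR}{\mathbb{R}}

\title{A direct proof of the robustness of Bayes factors\\ under sub-harmonic priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns Bayes factors for variable selection when the regression errors are spherically symmetric. Maruyama and Strawderman showed that, under sub-harmonic priors, the Bayes factor is a ratio of one-dimensional integrals and is the same for every error density. Their proof passes to the Gaussian model, expands the prior as a mixture of $g$-priors, and quotes the marginal density under a $g$-prior. We give a self-contained proof that needs none of these three steps. A beta integral merges the prior and the integrated likelihood into one multivariate-$t$ kernel, whose normalizing constant is the required integrand. The same calculation covers error densities that differ between models and the variant of the prior that admits the null model.

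\medskip
\noindent\textit{AMS subject classifications:} Primary 62F15, 62F07; secondary 62J05.

\noindent\textit{Keywords:} Bayes factor, beta integral, spherical symmetry, sub-harmonic prior, variable selection.
\end{abstract}

\section{Introduction}\label{sec:intro}
Consider a response $\by\in\RR^n$ and $p$ candidate predictors, where $n>p+1$. The predictors are linearly independent and orthogonal to the vector of ones $\one$. Each subset $\gamma$ of them, of size $q_\gamma$, determines an $n\times q_\gamma$ matrix $\bX_\gamma$ and a regression model
\begin{equation}\label{model}
\mcM_\gamma:\qquad \by=\alpha\one+\bX_\gamma\bbe_\gamma+\eta_\gamma^{-1/2}\bep,
\end{equation}
with unknown intercept $\alpha$, coefficients $\bbe_\gamma$ and precision $\eta_\gamma>0$. The error $\bep$ has a spherically symmetric (SS) density $f_n(\|\bep\|^2)$. We write $\mcM_F$ for the model with all $p$ predictors. Until Section~\ref{sec:null} we take $q_\gamma\ge1$.

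Once priors are placed on the parameters, the data enter the posterior probabilities of the models through the Bayes factors $\BF_{\gamma:F}$, the ratios of the marginal densities of $\by$ under $\mcM_\gamma$ and $\mcM_F$. In general these depend on $f_n$. \citet{MS2010} proposed a family of priors, indexed by $\nu\in(0,q_\gamma)$, for which they do not. Their main result, Theorem~3.1 of that paper, is that
\begin{equation}\label{BF:intro}
\BF_{\gamma:F}(\nu)=\frac{J_\nu(q_\gamma,R_\gamma^2)}{J_\nu(p,R_F^2)}
\end{equation}
whenever $E[\|\bep\|^\nu]<\infty$. Here $R_\gamma^2$ is the coefficient of determination of $\mcM_\gamma$ and
\begin{equation}\label{J}
J_\nu(q,R^2)=\int_0^\infty
\frac{g^{\nu/2-1}(1+g)^{(n-q-1)/2}}{\{1+g(1-R^2)\}^{(n-1)/2}}\,dg.
\end{equation}
A journal version is \citet{MS2014}; our references to numbered statements and to proofs are to the arXiv version.

Their proof has two parts. The first integrates out the precision and then restores it with a Gaussian density in place of $f_n$. The second writes the prior as a mixture of the $g$-priors of \citet{Zellner1986} and takes the Gaussian marginal density from equation~(5) of \citet{Liang2008}. Behind that equation are integrations over the intercept, the coefficients and, for a second time, the precision. They are written out, for a more general $g$-prior, in Section~3.1 of \citet{MG2011}.

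Our goal is to prove \eqref{BF:intro} without going through the Gaussian model. After the precision has been integrated out once, the likelihood and the prior are both powers of quadratic functions. Euler's beta integral turns their product into a power of a single quadratic function, which can be integrated at once. The variable $g$ in \eqref{J} is the variable of this beta integral.

The paper is arranged as follows. Section~\ref{sec:prior} states the priors and reviews the earlier work on which we draw. In Section~\ref{sec:marginal} we compute the marginal density under an arbitrary SS error density and deduce \eqref{BF:intro}. Section~\ref{sec:null} treats the null model, and Section~\ref{sec:cr} compares the two proofs. The Appendix verifies the textbook integrals that we use.

\section{Prior distributions}\label{sec:prior}
We drop the subscript $\gamma$ while a single model is under discussion. For $0<\nu<q$, the prior of \citet[equation~(2.6)]{MS2010} has the improper density
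\begin{equation}\label{prior}
\pi(\alpha,\bbe,\eta;\nu)
=\frac{\Gamma(\{q-\nu\}/2)}{2^{\nu/2}\pi^{q/2}}\,
|\bX'\bX|^{1/2}\,\|\bX\bbe\|^{\nu-q}\,\eta^{\nu/2-1}.
\end{equation}
In the coordinates $\bth=(\bX'\bX)^{1/2}\bbe$ the determinant disappears and $\|\bX\bbe\|=\|\bth\|$. The prior takes its name from the factor $\|\bth\|^{\nu-q}$, which is sub-harmonic away from the origin when $\nu<2$. We allow every $\nu\in(0,q)$ and use \eqref{prior} as it stands, with no hierarchical representation.

\subsection{Review of related calculations}\label{sec:review}
Both devices in our proof are classical. The first is that a power prior on the precision reduces the error density to a multiplicative constant. For the prior $1/\eta$, see \citet{Jamm1987} on scale mixtures of normals and \citet{OS1993} on elliptical errors. Other powers were used in shrinkage estimation by \citet{Maruyama2003} and \citet{MS2005}, and general formulations are given by \citet{Kamiya2014} and \citet{FMS2018}. The substitution involved also opens the proof in Appendix~A of \citet{MS2010}.

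The second device is to combine two denominators by an auxiliary integral, known in physics as Feynman parametrization \citep{Feynman1949}. The closest statistical precedent is \citet{Dickey1968}, who expressed moments of a product of multivariate-$t$ densities as integrals of dimension one less than the number of factors. See also \citet{Dreze1977} for such products in regression. Our calculation is a two-factor reduction of this kind, in which $\|\bth\|^{\nu-q}$ serves as a degenerate $t$ kernel. What we add is the observation that this reduction yields \eqref{BF:intro} directly. No result from these papers is assumed below.

\section{Marginal density and Bayes factor}\label{sec:marginal}
We need Euler's beta integral and the normalizing constant of the multivariate-$t$ density. For $a,b,A,B,D>0$ and $r>d/2$, they are
\begin{align}
\int_0^\infty\frac{g^{b-1}\,dg}{(gA+B)^{a+b}}
&=\frac{\Gamma(a)\Gamma(b)}{\Gamma(a+b)}\,A^{-b}B^{-a},\label{beta}\\
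\int_{\RR^d}\frac{d\bw}{(\|\bw\|^2+D)^{r}}
&=\frac{\pi^{d/2}\,\Gamma(r-d/2)}{\Gamma(r)}\,D^{d/2-r}.\label{student}
\end{align}
The error density will enter only through the positive constant
\begin{equation}\label{K}
K=\int_0^\infty s^{(n+\nu)/2-1}f_n(s)\,ds
=\frac{\Gamma(n/2)}{\pi^{n/2}}\,E[\|\bep\|^\nu].
\end{equation}
These three formulas are checked in Appendix~\ref{app}.

Let $S=\|\by-\bar y\one\|^2$, and let $M(\by|\nu)$ be the marginal density of $\by$, that is, the integral of the likelihood $\eta^{n/2}f_n(\eta\|\by-\alpha\one-\bX\bbe\|^2)$ against \eqref{prior}.

\begin{lemma}\label{lem:marginal}
Let $0<\nu<q$, $E[\|\bep\|^\nu]<\infty$ and $S>0$. Then
\begin{equation}\label{marginal}
M(\by|\nu)=
\frac{K\,\pi^{1/2}\,\Gamma(\{n-1\}/2)}
{2^{\nu/2}\,n^{1/2}\,\Gamma(\{n+\nu\}/2)\,S^{(n-1)/2}}\;J_\nu(q,R^2).
\end{equation}
\end{lemma}

\begin{proof}
Put $a=(q-\nu)/2$, $b=(n+\nu)/2$ and $r=a+b=(n+q)/2$. The functions
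\[
A=\|\by-\alpha\one-\bX\bbe\|^2,\qquad B=\|\bth\|^2
\]
are positive for almost all $(\alpha,\bth)\in\RR^{q+1}$. Every integrand below is nonnegative, so the order of integration is immaterial.

The substitution $s=\eta A$ gives $\int_0^\infty\eta^{b-1}f_n(\eta A)\,d\eta=KA^{-b}$. By this and \eqref{beta},
\begin{equation}\label{merge}
M(\by|\nu)
=\frac{K\,\Gamma(a)}{2^{\nu/2}\pi^{q/2}}\iint\frac{d\alpha\,d\bth}{A^bB^a}
=\frac{K}{2^{\nu/2}\Gamma(b)}\int_0^\infty g^{b-1}
\left\{\frac{\Gamma(r)}{\pi^{q/2}}\iint\frac{d\alpha\,d\bth}{(gA+B)^r}\right\}dg.
\end{equation}
Let $\bz=(\bX'\bX)^{-1/2}\bX'\by$. Since $\bX'\one=\bm 0$, we have $\|\bz\|^2=SR^2$ and $A=n(\alpha-\bar y)^2+S-2\bz'\bth+\|\bth\|^2$. Hence
\begin{equation}\label{square}
gA+B=gn(\alpha-\bar y)^2+(1+g)\Bigl\|\bth-\frac{g\bz}{1+g}\Bigr\|^2+D,
\qquad D=gS\,\frac{1+g(1-R^2)}{1+g}.
\end{equation}
Shift and rescale $(\alpha,\bth)$, and apply \eqref{student} with $d=q+1$, so that $r-d/2=(n-1)/2$. The expression in braces in \eqref{merge} equals
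\[
\frac{\pi^{1/2}\,\Gamma(\{n-1\}/2)}{(gn)^{1/2}(1+g)^{q/2}D^{(n-1)/2}}
=\frac{\pi^{1/2}\,\Gamma(\{n-1\}/2)}{n^{1/2}S^{(n-1)/2}}\cdot
\frac{g^{-n/2}(1+g)^{(n-q-1)/2}}{\{1+g(1-R^2)\}^{(n-1)/2}}.
\]
As $b-n/2=\nu/2$, this gives \eqref{marginal}.
\end{proof}

The factor in front of $J_\nu$ in \eqref{marginal} is the same for every model, and so we obtain the theorem of \citet{MS2010}. Write $\BF^G_{\gamma:F}(\nu)$ for the Bayes factor under standard Gaussian errors.

\begin{thm}\label{thm:main}
Let $\mcM_\gamma$ and $\mcM_F$ have the form \eqref{model} with a common SS error density, and give each the prior \eqref{prior} with the same $\nu\in(0,q_\gamma)$. Suppose that $E[\|\bep\|^\nu]<\infty$. Then, for every $\by$ outside the column space of $(\one,\bX_F)$, both marginal densities are finite and positive, and
\begin{equation}\label{main}
\BF_{\gamma:F}(\nu)=\frac{M_\gamma(\by|\nu)}{M_F(\by|\nu)}
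=\frac{J_\nu(q_\gamma,R_\gamma^2)}{J_\nu(p,R_F^2)}
=\BF^G_{\gamma:F}(\nu).
\end{equation}
\end{thm}

\begin{proof}
Here $S>0$ and $R_\gamma^2\le R_F^2<1$. When $R^2<1$, the integrand in \eqref{J} is of order $g^{\nu/2-1}$ at zero and $g^{(\nu-q)/2-1}$ at infinity, so both integrals in \eqref{main} are finite and positive. Divide \eqref{marginal} for $\mcM_\gamma$ by \eqref{marginal} for $\mcM_F$. The ratio is free of $f_n$, and the Gaussian density is one admissible choice of $f_n$.
\end{proof}

\begin{remark}
Nothing is lost by the condition on $\by$, which holds with probability one. If $S=0$, the coefficients of determination are undefined. If $S>0$ and $R_F^2=1$, then \eqref{marginal} still holds, with both sides infinite for $\mcM_F$. Thus \eqref{main} is valid whenever the ratio of integrals has a meaning. The original statement also assumes that $\bep$ has mean zero and identity covariance, which we have not needed.
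\end{remark}

\begin{remark}
If the two models have different SS errors $\bep_\gamma$ and $\bep_F$, each with a finite $\nu$th moment, then \eqref{K} and \eqref{marginal} give
\[
\BF_{\gamma:F}(\nu)=\frac{E[\|\bep_\gamma\|^\nu]}{E[\|\bep_F\|^\nu]}\,\BF^G_{\gamma:F}(\nu).
\]
This is equation~(3.8) of \citet{MS2010}. Their Lemmas~3.1 and~3.2 also follow from \eqref{marginal}, since $K=2^{\nu/2}\pi^{-n/2}\Gamma(\{n+\nu\}/2)$ for Gaussian errors. The factor $n^{1/2}$ in their Lemma~3.2 should read $n^{-1/2}$; it cancels from the Bayes factor.
\end{remark}

\begin{remark}\label{rem:t}
The step \eqref{merge} has a statistical meaning. Take multivariate-$t$ errors with $q$ degrees of freedom, scaled so that $f_n(s)\propto(1+s)^{-r}$. The change of variable $g=\eta B$ transforms likelihood times prior, up to a constant, as
\[
\frac{\eta^{b-1}\,d\eta}{(1+\eta A)^{r}B^{a}}=\frac{g^{b-1}\,dg}{(gA+B)^{r}}.
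\]
For these errors no auxiliary variable is introduced: $g$ is the signal-to-noise ratio $\eta\|\bX\bbe\|^2$, and the integrand of \eqref{J} is proportional to its posterior density. Moreover, $\nu<q$ is exactly the condition for their $\nu$th moment to be finite. In this sense the error distribution best suited to the prior \eqref{prior} is the $t$ distribution with $q$ degrees of freedom.
\end{remark}

\section{Including the null model}\label{sec:null}
To admit $q_\gamma=0$, Section~6 of \citet{MS2010} counts the intercept among the coefficients. In \eqref{prior}, $\bX$ is replaced by $\check{\bX}=(\one,\bX)$, $\bbe$ by $(\alpha,\bbe')'$ and $q$ by $q+1$, with $0<\nu<q+1$. Let $\check R^2=1-S(1-R^2)/\|\by\|^2$ be the uncentered coefficient of determination.

Make the same replacements in the proof of Lemma~\ref{lem:marginal}. There is now no separate integral over $\alpha$, and $A=\|\by\|^2-2\bz'\bth+\|\bth\|^2$ with $\|\bz\|^2=\|\by\|^2\check R^2$. So \eqref{square} holds without its first term, with $\|\by\|^2$ and $\check R^2$ in place of $S$ and $R^2$. In \eqref{student} we have $d=q+1$ and $r-d/2=n/2$, and the expression in braces in \eqref{merge} becomes $\Gamma(n/2)(1+g)^{-(q+1)/2}D^{-n/2}$. The marginal density is therefore
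\begin{equation}\label{null}
\check M(\by|\nu)=
\frac{K\,\Gamma(n/2)}{2^{\nu/2}\,\Gamma(\{n+\nu\}/2)\,\|\by\|^{n}}
\int_0^\infty\frac{g^{\nu/2-1}(1+g)^{(n-q-1)/2}}{\{1+g(1-\check R^2)\}^{n/2}}\,dg.
\end{equation}
When $\check R^2<1$, the integrand is of order $g^{(\nu-q-1)/2-1}$ at infinity and the integral is finite. The leading factor is again common to all models. Hence, for $0<\nu<1$, the Bayes factors among all $2^p$ models are ratios of the integrals in \eqref{null} and do not depend on $f_n$.

\section{Concluding remarks}\label{sec:cr}
The argument of \citet{MS2010} is brief in print because the Gaussian marginal density is quoted. Written in full, it removes the precision, restores it, expands the prior as a mixture, integrates over the intercept and the coefficients, and removes the precision again. The proof given here removes the precision once, applies \eqref{beta}, and integrates over the intercept and the coefficients by \eqref{student}.

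The two proofs share the opening substitution and the completion of a square. The saving is that one beta integral does the work of the comparison with the Gaussian model, the mixture representation and the second integration over the precision. Robustness and the explicit formula then come from the same calculation, with Gaussian errors as a special case. We have not considered the Laplace approximations or the consistency results of that paper, which are separate from its main theorem.

\appendix
\section{Proofs of (\ref{beta})--(\ref{K})}\label{app}
Put $u=gA/(gA+B)$, so that $1-u=B/(gA+B)$ and $du/\{u(1-u)\}=dg/g$. Then
\[
\frac{\Gamma(a)\Gamma(b)}{\Gamma(a+b)}
=\int_0^1u^{b-1}(1-u)^{a-1}\,du
=A^bB^a\int_0^\infty\frac{g^{b-1}\,dg}{(gA+B)^{a+b}},
\]
which is \eqref{beta}. For measurable $h\ge0$, polar coordinates give
\[
\int_{\RR^d}h(\|\bw\|^2)\,d\bw=\frac{\pi^{d/2}}{\Gamma(d/2)}\int_0^\infty s^{d/2-1}h(s)\,ds.
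\]
Taking $h(s)=(s+D)^{-r}$ and using \eqref{beta} with $(a,b,A,B)=(r-d/2,\,d/2,\,1,\,D)$ gives \eqref{student}. Taking $d=n$ and $h(s)=s^{\nu/2}f_n(s)$ gives \eqref{K}.

\end{document}
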